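# The Computational Price of Online One-Class Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-class collaborative filtering (CF), users occasionally report that they like a recommended item and never report that they dislike one. We ask whether the missing negative ratings make recommendation fundamentally harder. Preferences follow a logistic factor model of dimension $d$. The probability that a user responds to an item is unknown and lies between $\rho p_f$ and $p_f$. We give a polynomial-time algorithm that attains nearly a fraction $\rho$ of an oracle's reward after $\mathrm{poly}(d)/p_f$ recommendations per user and per item, up to a logarithmic factor. We then prove that the fraction $\rho$ is optimal for every $\rho\in(0,1)$, assuming subexponential hardness of learning with errors. On the hard instances, nearly perfect recommendations are possible in polynomial time if negative ratings are reported, and from positive ratings alone if computation is unlimited. Thus any constant-factor variation in response probabilities can make negative ratings indispensable for efficient, near-optimal recommendation.

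## 1 Introduction

A recommender system learns from the responses to its own recommendations. These responses are often purchases, clicks or plays, which express approval only. When a user stays silent, the system cannot tell whether she disliked the item or did not consider it. Recommending from such data is called one-class CF [1].

Heckel and Ramchandran [2] asked whether this problem is fundamentally harder than its two-class counterpart, in which dislikes are reported as well. They studied users who fall into a small number of types and respond with one common probability $p_f$. In that setting silence is a noisy dislike with a known noise rate, and the cost of one-class feedback is polynomial in $1/p_f$.

Models of implicit feedback usually differ from this setting in two ways. Preferences are described by latent factors, which can generate exponentially many types. Moreover, the chance that a user considers an item depends on the user and the item, which is known as exposure bias [3, 4]. We answer the question of [2] for such a model. The response probabilities are arbitrary unknown numbers in $[\rho p_f,p_f]$, and each item is recommended to each user at most once.

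Our main result, stated in Section 4, is that the best fraction of an oracle's reward that a polynomial-time one-class algorithm can guarantee is exactly $\rho$. The algorithm needs no separation, incoherence or distributional assumption. The matching lower bound rests on the learning with errors (LWE) assumption. It holds on instances where almost every item is either clearly liked or clearly disliked. On these instances, with polynomially many users and time steps, the attainable fraction of liked recommendations is as follows, up to an arbitrarily small constant.

| Feedback | Polynomial time | Unlimited time |
|---|---|---|
| positive ratings only | $\rho$ | $1$ |
| positive and negative ratings | $1$ | $1$ |

So the positive ratings determine the preferences, but no efficient method can extract them. For the design of a recommender system, this means that a dislike button can be worth more than any polynomial amount of additional positive feedback. Some kinds of bias are harmless, however. If the response probability is the product of an unknown user activity and an unknown item popularity, our algorithm collects a nearly optimal number of positive ratings.

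**Related literature:** Online CF with user types was analyzed by Bresler, Chen and Shah [5], and in the one-class case in [2]. Later work gives regret bounds for clustered preferences when repetition is forbidden or limited [6, 7, 8], and Bresler and Karzand [6] propose low-rank preferences as a next step. The models in [6, 7, 8] reveal a rating after every recommendation. Offline guarantees for positive-only matrix completion assume a common response probability [9], and the unbiased estimator of Saito et al. [4] takes the response probabilities as input.

Technically closest is the theory of halfspaces with Massart noise, where the features are observed. There, efficient algorithms reach an error equal to the noise bound [10, 11]. Improving on them is hard for statistical query algorithms [12, 13] and, as shown by Diakonikolas, Kane, Manurangsi and Ren [14], under LWE. We borrow two ideas from this work. One is to divide an update by the current score [11]. The other is to hide a periodic pattern along a secret direction and blur it in the tails, using rejection sampling from LWE [12, 14].

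In those hard instances the distribution of the examples depends on the secret. In CF, users with different secrets share the same items, so we give a reduction whose item distribution is exactly uniform. Our algorithm also uses matrix exponential weights in the manner of Hazan, Kale and Shalev-Shwartz [15], with a second-order correction as in [16], and one-sided polynomial approximation as in reliable learning [17].

**Outline:** Section 2 defines the model. Section 3 describes the algorithm, and Section 4 states its guarantee and the matching lower bound. All proofs are in the supplementary material.

## 2 Model and learning problem

**Model:** There are $N$ users and $M$ items, with unknown vectors $x_u,y_i\in[-1,1]^d$. User $u$ likes item $i$ with probability
$$p_{ui}=\sigma(S_{ui}),\qquad S_{ui}=\langle x_u,y_i\rangle,\qquad \sigma(s)=1/(1+e^{-s}).$$
Independently, she responds to a recommendation of $i$ with an unknown probability
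$$f_{ui}\in[\rho p_f,\;p_f].$$
All these events are independent across pairs $(u,i)$. The parameters $d$ and $\rho,p_f\in(0,1]$ are known.

At each time $t=1,\dots,T$, where $T\le M$, the algorithm recommends to every user $u$ an item $i(u,t)$ that she has not been offered before. A *one-class* algorithm then observes $R_{ui}$, which is $1$ if she responds and likes the item, and $0$ otherwise. A *two-class* algorithm also observes $R^-_{ui}$, which is $1$ if she responds and dislikes it.

**Learning problem and reward:** The reward is the expected fraction of recommendations that are liked,
$$\mathrm{reward}=\frac1{NT}\sum_{u,t}\mathbb E\,p_{u\,i(u,t)}.$$
Fix $\nu\in(0,1]$ and let $\ell=\max\{T,\lceil\nu M\rceil\}$. We compare the reward with $\mathrm{OPT}$, the average over users $u$ of the mean of the $\ell$ largest values $p_{ui}$. If $T\ge\nu M$, this is the reward of an oracle that knows all preferences. For smaller $T$, the oracle draws from each user's best $\nu$-fraction of the items.

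An instance is *$\delta$-decisive* if $\min\{p_{ui},1-p_{ui}\}\le\delta$ for all but a fraction $\delta$ of the pairs. Some such condition is needed for positive ratings to determine preferences, since they depend only on the products $f_{ui}p_{ui}$.

## 3 Level-CF algorithm

The algorithm, called Level-CF, does not try to estimate the factors or the response probabilities. For each level $q$ in a grid, it looks for a set of pairs that produces positive ratings at an average rate of at least $\rho p_fq$. The average of $p_{ui}$ over such a set is at least $\rho q$.

**Example 1.** Let $\rho=1/2$, and consider three groups of items. A user likes all items in the first group and responds to them with probability $p_f/2$. She likes half of the second group and responds with probability $p_f$. She likes nothing in the third group. The first two groups both produce ratings at rate $p_f/2$. Level-CF learns to avoid the third group, but it may settle for the second. Our lower bound shows that finding the liked half of the second group can be intractable.

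We now give the formal description. The inputs are an accuracy $\epsilon$, with $1/\epsilon\ge2$ an integer, and a scale $\Gamma\ge1$. Set
$$T_0=\lceil\epsilon T\rceil,\quad m=NT_0,\quad D=N+M,\quad \xi=\nu\epsilon^2,\quad \eta=\sqrt{\frac{D\log(eD)}{4mp_f}}.$$
For each level $q\in\{\epsilon,2\epsilon,\dots,1-\epsilon\}$, the algorithm keeps a symmetric $D\times D$ matrix $H^q$, indexed by users and items and initially zero. The *score* of a pair at level $q$ is $z^q_{ui}=\Gamma\,[\exp H^q]_{ui}$.

**Exploration steps:** At times $t\le T_0$, recommend to each user a uniformly random item that she has not been offered.

**Learning steps:** Go through the $m$ explored pairs $(t,u)$ in chronological order, breaking ties by $u$. For each of them do the following.

1. Give every item $j$ the label $h_j=\max\{q:z^q_{uj}>1\}$, with $h_j=0$ if there is no such level. Store a list $\mathcal L_{tu}$ of $\ell$ items with the largest labels.
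2. Let $U$ be the set of items not offered to $u$ before time $t$, and let $i=i(u,t)$. For every level $q$, write $z=z^q_{ui}$ and set
$$g^q=\frac{|U|}{M}\times\begin{cases}(R_{ui}-\rho p_fq)/z & \text{if } i\in\mathcal L_{tu}\text{ and }h_i=q,\\ \xi\,(R_{ui}-\rho p_fq)&\text{if }|z|\le1,\\ \xi\,R_{ui}&\text{if }z<-1,\\ 0&\text{otherwise.}\end{cases}$$
3. For every level $q$, add $A-A^2$ to $H^q$, where $A=\eta g^q(e_ue_i^\top+e_ie_u^\top)$.

**Exploitation steps:** For each user $u$, draw $t$ uniformly from $\{1,\dots,T_0\}$, and draw a uniformly random subset of $T-T_0$ items from $\mathcal L_{tu}$. Recommend those that she has not yet been offered, and fill any remaining steps with arbitrary new items.

The first case of the update keeps the rating rate of the listed items high. The next two cases ensure that few items with $p_{ui}$ well above $q$ keep a low score. The third case reacts only to positive ratings, since silence may be due to low exposure.

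## 4 Main result

Our first theorem shows that Level-CF attains a fraction $\rho$ of the oracle's reward.

**Theorem 1.** *For all $\rho,\nu,\varepsilon\in(0,1]$ there is a constant $C$ with the following property. If*
$$NTp_f\ \ge\ C\,d^{C}\,(N+M)\log(N+M),$$
*then Level-CF, with suitable $\epsilon$ and $\Gamma$, runs in time polynomial in $N+M$ and achieves on every instance*
$$\mathrm{reward}\ \ge\ \rho\cdot\mathrm{OPT}-\varepsilon .$$

For $N\ge M$, the cold start time is therefore $\mathrm{poly}(d)\log(N)/p_f$. Proposition 1 of [2] states a lower bound of order $1/p_f^2$. Its argument concerns users who have not yet rated anything, and so applies only for $T$ up to order $1/p_f$.

The supplementary material contains a more general statement, Theorem 3. It allows an unknown link function and unknown activity and popularity factors.

### 4.1 The factor $\rho$ is optimal

We use LWE [18] on the torus with a $\pm1$ secret. This is the form used in [14], where it is derived from subexponential hardness of standard LWE. We need it for just one exponent $\beta\in(1/2,1)$.

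**Assumption LWE($\beta$).** Let $s$ be uniform on $\{\pm1\}^n$. An LWE sample is $(a,b)$, where $a$ is uniform on $[-\frac12,\frac12]^n$ and $b=\langle s,a\rangle+\zeta \bmod 1$, with $\zeta\sim\mathcal N(0,n^{-2})$. For all large $n$, no circuit of size $2^{n^\beta}$ distinguishes independent LWE samples from samples with uniform, independent $b$ with advantage greater than $2^{-n^\beta}$.

**Theorem 2.** *Assume LWE($\beta$). Fix $\rho\in(0,1)$, $\nu\in(0,\rho/2]$, $\varepsilon>0$ and $\kappa\in(1,2\beta)$. Let $d$ be sufficiently large and put $Q=\exp((\log d)^\kappa)$. Let $N\le Q$, $d\le T\le Q$, $M=\lceil 2T/\rho\rceil$, and let $p_f$ be arbitrary. Then for every one-class algorithm with running time (circuit size) at most $Q$, there is an $\varepsilon$-decisive instance of dimension $d$ with*
$$\mathrm{OPT}\ge1-\varepsilon\qquad\text{and}\qquad\mathrm{reward}\le\rho+\varepsilon .$$
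*This holds even if the algorithm is given the item vectors.*

The bound $Q$ exceeds every polynomial in $d$. The two theorems therefore determine the optimal polynomial-time guarantee for every $\rho$. The lower bound applies to arbitrary adaptive algorithms, whether or not they fit a factor model.

### 4.2 One versus two class CF

Negative ratings remove the factor $\rho$, although the response probabilities remain unknown.

**Proposition 1.** *For all $\rho,\nu,\varepsilon\in(0,1]$ there are a constant $C$ and a polynomial-time two-class algorithm with $\mathrm{reward}\ge\mathrm{OPT}-\varepsilon$ whenever $NTp_f\ge Cd^2(N+M)\log(N+M)$.*

On decisive instances, unlimited computation removes the factor as well.

**Proposition 2.** *There are a numerical constant $c$ and an exponential-time one-class algorithm with $\mathrm{reward}\ge\mathrm{OPT}-17\delta/(\rho\nu)$ on every $\delta$-decisive instance, whenever $NTp_f\ge c\,\delta^{-3}(N+M)\,d\log(2d/\delta)$.*

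For fixed $p_f$, take $N=T$ to be a sufficiently large power of $d$. Theorem 1 and both propositions then apply to the instances of Theorem 2. This gives the table in the introduction.

### 4.3 Alternative strategies and limitations

The rule that an item is offered only once matters for Theorem 2. The protocol of [2] allows unrated items to be offered again. If each offer triggers a fresh chance of a response, repeated offers eventually reveal every like, and the bias disappears. Our model describes users who, having ignored an item, would ignore it again.

Theorem 2 is conditional on LWE. The exponent of $d$ in Theorem 1 is $O(\varepsilon^{-1}\log^2(2/(\rho\nu\varepsilon)))$, and we do not know whether it can be made independent of $\varepsilon$.

---

# Supplementary Material

## 5 Proof of Theorem 1

We prove a more general result. Let $p_{ui}=\phi(S_{ui})$ for an unknown link $\phi:\mathbb R\to[0,1]$. Assume that $\phi$ is nondecreasing and $1$-Lipschitz, with $\phi(-x)\le e^{-x}$ and $1-\phi(x)\le e^{-x}$ for $x\ge0$. Let $\alpha_u,\pi_i\in[0,1]$ be unknown activities and popularities, and assume
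$$\rho\,p_f\alpha_u\pi_i\le f_{ui}\le p_f\alpha_u\pi_i .$$
Put $v_{ui}=\alpha_u\pi_ip_{ui}$ and $c_{ui}=f_{ui}p_{ui}/p_f$. Then $\mathbb ER_{ui}=p_fc_{ui}$ and
$$\rho v_{ui}\le c_{ui}\le v_{ui}\le p_{ui}.\tag{1}$$
Define $\mathrm{OPT}(v)$ like $\mathrm{OPT}$, with $v$ in place of $p$.

**Theorem 3.** *There are $k=O(\epsilon^{-1}\log^2(1/(\rho\nu\epsilon)))$ and $C_0=C_0(\rho,\nu,\epsilon)\ge1$ such that the following holds with $\Gamma=C_0d^{2k+1}$. If*
$$NTp_f\ge 4\Gamma^2\epsilon^{-5}\nu^{-2}D\log(eD),\tag{2}$$
*then Level-CF satisfies*
$$\frac1{NT}\sum_{u,t}\mathbb E\,c_{u\,i(u,t)}\ \ge\ \rho\,\mathrm{OPT}(v)-13\epsilon .$$

Theorem 1 follows from (1) by taking $\phi=\sigma$, $\alpha_u=\pi_i=1$ and $\epsilon\le\varepsilon/14$. The algorithm computes at most $NM/\epsilon$ exponentials of $D\times D$ matrices. It suffices to compute the scores to accuracy $1/m$. This adds at most $1$ to the bound in Lemma 1 below, and at most $\epsilon$ to the final loss.

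For $\rho=1$ we have $c=v$. Theorem 3 then says that the number of positive ratings is nearly optimal, as claimed in the introduction.

### 5.1 Proof of Theorem 3

Call an $N\times M$ matrix $W$ *$\Gamma$-bounded* if $W_{ui}=\langle X_u,Y_i\rangle$ for vectors, of any dimension, with $\|X_u\|^2,\|Y_i\|^2\le\Gamma$. The proof compares the scores at each level with such a matrix. It uses two lemmas, which are proved afterwards.

**Lemma 1 (Regret of the scores).** *Let $\eta\le1/2$. Start from $H=0$ and apply the update in learning step 3 along any sequence of pairs $(u,i)$ and numbers $g\in[-1,1]$. Let $z=\Gamma[\exp H]_{ui}$ be the score just before each update. Then every $\Gamma$-bounded $W$ satisfies*
$$\sum g\,(W_{ui}-z)\le\Gamma\Big(\eta\sum g^2+\frac{D\log(eD)}{2\eta}\Big).$$

**Lemma 2 (Comparison matrix).** *Let $B=1+1/(\xi\rho\epsilon)$. For suitable $k$ and $C_0$ as in Theorem 3, every level $q$ has a $\Gamma$-bounded matrix $W^q$ such that, for all pairs,*

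*i) if $W^q_{ui}>0$, then $v_{ui}\ge q$;*

*ii) $p_{ui}W^q_{ui}\ge-\xi$;*

*iii) if $v_{ui}\ge q+3\epsilon$, then $W^q_{ui}\ge B$.*

Condition (2) implies $\eta\le1/2$ and $T\ge1/\epsilon$, so $T_0\le2\epsilon T\le2\epsilon\ell$. Also $|g^q|\le1$ and $\mathbb E(g^q)^2\le p_f+p_f^2\le2p_f$. Lemma 1, condition (2) and $m\ge\epsilon NT$ therefore give, for each level,
$$\mathbb E\sum_{t,u}g^q\,(W^q_{ui}-z^q_{ui})\le2\Gamma\sqrt{mp_fD\log(eD)}\le\epsilon^2\nu\,mp_f.\tag{3}$$

**One learning step.** Fix $(t,u)$ and condition on all earlier learning steps. The scores, the labels and the list $\mathcal L=\mathcal L_{tu}$ are then fixed. The explored item is uniform on $U$, and its response is fresh. We drop the index $u$, and write the conditional expectation of $g^q(W^q_i-z^q_i)$ as
$$\frac{p_f}{M}\sum_{i\in U}\gamma^q_i,$$
where $\gamma_i^q$ is the contribution of item $i$, computed below.

Fix $i$ and $q$, and abbreviate $W=W^q_i$, $z=z^q_i$ and $\mu=c_i-\rho q\in[-1,1]$. If $W>0$, then $\mu\ge0$ by i) and (1). If $W\le0$, then $\mu W\ge c_iW\ge p_iW\ge-\xi$ by (1) and ii). In both cases
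$$\mu W\ge-\xi\qquad\text{and}\qquad c_iW\ge-\xi .$$
Call $i$ a *target* at level $q$ if $v_i\ge q+3\epsilon$. A target has $c_i\ge\mu\ge\rho\epsilon$ and $W\ge B$. The four cases of the update give the following.

- If $i\in\mathcal L$ and $h_i=q$, then $z>1$ and $\gamma_i^q=\mu W/z-\mu\ge-\xi-\mu$.
- If $|z|\le1$, then $\gamma^q_i=\xi\mu(W-z)\ge-2\xi$. For a target, $\gamma^q_i\ge\xi\rho\epsilon(B-1)=1$.
- If $z<-1$, then $\gamma^q_i=\xi c_i(W-z)\ge-\xi$. For a target, $\gamma^q_i\ge\xi\rho\epsilon B\ge1$.
- Otherwise $\gamma^q_i=0$.

Call $i$ *missed* if $h_i<v_i-4\epsilon$. In that case the multiple $q$ of $\epsilon$ in $(v_i-4\epsilon,\,v_i-3\epsilon]$ is a level. At this level $i$ is a target, and $z^q_i\le1$ because $q>h_i$. There are fewer than $1/\epsilon$ levels, so
$$\sum_q\gamma^q_i\ \ge\ (\rho h_i-c_i)\mathbf 1\{i\in\mathcal L\}+\mathbf 1\{i\text{ missed}\}-2\xi/\epsilon.\tag{4}$$
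This also covers listed items with $h_i=0$, for which the first term is nonpositive.

Let $\mathcal T$ consist of $\ell$ items with the largest $v_i$. Since $\mathcal L$ maximizes the sum of the labels,
$$\sum_{i\in\mathcal L}h_i\ge\sum_{i\in\mathcal T}h_i\ge\sum_{i\in\mathcal T}v_i-4\epsilon\ell-\#\{\text{missed items}\}.$$
Now sum (4) over $U$. At most $T_0$ items lie outside $U$, and for each of them the first two terms of (4) total at most $2$. Since $\rho\le1$, the count of missed items in (4) offsets the one in the last display. Using $2T_0\le4\epsilon\ell$ and $2\xi M/\epsilon\le2\epsilon\ell$, we obtain
$$\sum_{i\in U}\sum_q\gamma^q_i\ \ge\ \rho\sum_{i\in\mathcal T}v_i-\sum_{i\in\mathcal L}c_i-10\epsilon\ell.\tag{5}$$

**All learning steps.** By (3), summed over the levels, the expected sum of the left side of (5) over the $m$ steps is at most $\epsilon\nu Mm\le\epsilon\ell m$. Each user occurs in exactly $T_0$ steps. Hence
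$$\frac1m\sum_{t,u}\mathbb E\Big[\frac1\ell\sum_{i\in\mathcal L_{tu}}c_{ui}\Big]\ \ge\ \rho\,\mathrm{OPT}(v)-11\epsilon.\tag{6}$$

**Exploitation.** The $T$ items offered to $u$ include a uniformly random subset of size $T-T_0$ of a uniformly random one of her lists. The expected mean of $c_{ui}$ over all recommendations is therefore at least $1-T_0/T\ge1-2\epsilon$ times the left side of (6). That side lies in $[0,1]$, so the further loss is at most $2\epsilon$. ∎

### 5.2 Proof of Lemma 1

The matrix $A$ has norm at most $1/2$, and $e^{x-x^2}\le1+x$ for $x\ge-1/2$. By the Golden–Thompson inequality,
$$\operatorname{tr}e^{H+A-A^2}\le\operatorname{tr}\big(e^H(I+A)\big)=\operatorname{tr}e^H+2\eta gz/\Gamma .$$
The final matrix $H$ thus satisfies $\operatorname{tr}e^H-D\le(2\eta/\Gamma)\sum gz$.

Let $\Lambda=\max\{\lambda_{\max}(H),0\}$. We have
$$\operatorname{tr}e^H-D\ge D\Lambda-D\log(eD).$$
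This is clear if $\Lambda=0$. Otherwise it follows from $\operatorname{tr}e^H\ge e^\Lambda\ge D(1+\Lambda-\log D)$.

Let $G$ be the Gram matrix of all the vectors $X_u,Y_i$. It is positive semidefinite with diagonal entries at most $\Gamma$. Since $A^2=\eta^2g^2(e_ue_u^\top+e_ie_i^\top)$,
$$\Gamma D\Lambda\ge\operatorname{tr}(GH)\ge2\eta\sum gW_{ui}-2\Gamma\eta^2\sum g^2 .$$
Combining the three bounds on the final $H$ proves the lemma. ∎

### 5.3 Proof of Lemma 2

The Laguerre polynomial $L_k(x)=\sum_{j=0}^k\binom kj(-x)^j/j!$ satisfies $|L_k(x)|\le e^{x/2}$ for $x\ge0$ [19, (7.21.3)]. Set
$$j=\Big\lceil\log_2\frac{B}{\epsilon^2\xi}\Big\rceil,\qquad k=\Big\lceil\frac{4j^2}{\epsilon}\Big\rceil,\qquad P(y)=\epsilon\xi\,y\,L_k(-y/2)^2 .$$
Then $P(y)\ge0$ for $y\ge0$, and
$$0\ge P(-x)\ge-\epsilon\xi\,xe^{x/2}\qquad(x\ge0).\tag{7}$$
For $y\ge\epsilon$, all terms of $L_k(-y/2)$ are positive, and the $j$-th is at least $(ky/(2j^2))^j\ge2^j$. Hence $P(y)\ge B$ for $y\ge\epsilon$.

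Round $\alpha_u$ and $\pi_i$ down to multiples $\bar\alpha_u,\bar\pi_i$ of $\epsilon$. The pairs with $\bar\alpha_u\bar\pi_i>0$ form at most $\epsilon^{-2}$ rectangles on which both rounded values are constant. On such a rectangle put $r=q/(\bar\alpha_u\bar\pi_i)\ge\epsilon$. If $r\le1-\epsilon$, choose $s_r$ with $\phi(s_r)=r$ and set $W^q_{ui}=P(S_{ui}-s_r)$. The tail bounds on $\phi$ give $|s_r|\le\log(1/\epsilon)$. On all other pairs set $W^q_{ui}=0$.

For i), $W^q_{ui}>0$ implies $S_{ui}>s_r$. Thus $p_{ui}\ge r$ and $v_{ui}\ge q$.

For ii), we need only consider $S_{ui}=s_r-x$ with $x\ge0$. Then $p_{ui}\le e^{s_r-x}\le e^{-x}/\epsilon$. By (7), $p_{ui}W^q_{ui}\ge-\xi xe^{-x/2}\ge-\xi$.

For iii), $v_{ui}\ge q+3\epsilon$ implies $\bar\alpha_u\bar\pi_ip_{ui}\ge q+\epsilon$, so $p_{ui}\ge r+\epsilon$. Thus $r\le1-\epsilon$, and $S_{ui}-s_r\ge\epsilon$ because $\phi$ is nondecreasing and $1$-Lipschitz. Hence $W^q_{ui}\ge B$.

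Finally, the entrywise $l$-th power of $S$ is $d^l$-bounded, by taking tensor powers of the vectors. Bounds add under sums, scale under scalar multiples, and are preserved when entries outside a rectangle are set to zero. The polynomials $P(\cdot-s_r)$ have degree $2k+1$ and coefficients bounded in terms of $\rho,\nu,\epsilon$. Therefore $W^q$ is $C_0d^{2k+1}$-bounded. ∎

## 6 Proof of Theorem 2

We construct a random instance whose positive ratings are computationally indistinguishable from independent coin flips.

**A blurred periodic function.** Let $\delta>0$ be a sufficiently small constant, depending on $\rho$ and $\varepsilon$, and let $n$ be large. Let $I=[0,\rho+2\delta]$ be an arc of the circle $\mathbb R/\mathbb Z$. Define the $1$-periodic function
$$\psi(x)=\max\{\delta,\ 1-\delta-\operatorname{dist}(x,I)/\delta\}.$$
It equals $1-\delta$ on $I$, and it equals $\delta$ at distance at least $\delta$ from $I$. Its mean $\theta$ satisfies $\rho+\delta\le\theta\le\rho+5\delta$. Put
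$$F(z)=\mathbb E\,\psi(\lambda\sqrt n\,z+\zeta),$$
where $\lambda$ is uniform on $[1-\delta/\sqrt n,\,1]$ and $\zeta\sim\mathcal N(0,n^{-2})$ is independent of $\lambda$. The function $F$ takes values in $[\delta,1-\delta]$ and is $(\sqrt n/\delta)$-Lipschitz. It has two further properties.

a) *If $|z|\ge z_0:=\delta^{-2}$, then $F(z)\ge\rho$.* Given $\zeta$, the argument of $\psi$ is uniform on an interval of length $\delta|z|\ge1/\delta$. The mean of $\psi$ over such an interval is within $\delta$ of $\theta$.

b) Call $z$ *regular* if $|z|\le\delta^{-1/2}$ and $\sqrt nz \bmod 1$ is farther than $3\sqrt\delta$ from both endpoints of $I$. *For regular $z$, we have $F(z)\ge1-2\delta$ if $\sqrt nz\bmod1\in I$, and $F(z)\le2\delta$ otherwise.* Indeed, $|\zeta|\le\delta$ with probability at least $1-\delta$. On that event, the argument of $\psi$ is within $\sqrt\delta+\delta$ of $\sqrt nz$.

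Property a) lets us explain the tails of $F$ by low exposure. The preferences then need to follow only $O(\sqrt n)$ oscillations of $F$, which a polynomial of low degree can do.

**Lemma 3 (Logistic representation).** *There is a polynomial $V$ of degree $J=O(\sqrt n)$, with coefficients of magnitude $e^{O(\sqrt n)}$, such that*
$$F(z)\le\sigma(V(z))\ \text{ for all } z,\qquad \sigma(V(z))\le e^{3\delta}F(z)\ \text{ for }|z|\le z_0 .$$
*The implied constants depend only on $\delta$.*

**The instance.** Draw independent uniform vectors $s_u\in\{\pm1\}^n$ and $w_i\in[-\frac12,\frac12]^n$. Set
$$z_{ui}=\langle s_u,w_i\rangle/\sqrt n,\qquad p_{ui}=\sigma(V(z_{ui})),\qquad f_{ui}=p_f\,F(z_{ui})/p_{ui}.$$
Lemma 3 gives $f_{ui}\le p_f$. If $|z_{ui}|\le z_0$, it also gives $f_{ui}\ge e^{-3\delta}p_f\ge\rho p_f$. Otherwise $f_{ui}\ge p_fF(z_{ui})\ge\rho p_f$ by a).

Write $V(z)=\sum_{l\le J}V_lz^l$, and let $K$ be the least positive integer that bounds all $|V_l|$. Let $x_u$ consist of $K$ copies of $(V_ln^{-l/2}s_u^{\otimes l}/K)_{l\le J}$, and let $y_i$ consist of $K$ copies of $(w_i^{\otimes l})_{l\le J}$. All entries lie in $[-1,1]$, and $\langle x_u,y_i\rangle=V(z_{ui})$.

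The dimension is at most $\exp(C_1\sqrt n\log n)$ for a constant $C_1$. Take $n$ maximal such that this quantity is at most $d$, and pad the vectors with zeros. Then $n=(\log d)^{2-o(1)}$. Since $\kappa<2\beta$,
$$\log Q=o(n^\beta).\tag{8}$$

**The instance is decisive and has large OPT.** Given $s_u$, the variables $z_{ui}$ are independent over $i$, with mean zero and variance $1/12$. Moreover, $\sqrt nz_{ui}\bmod1$ is uniform. Thus $z_{ui}$ is irregular with probability at most $\delta+12\sqrt\delta\le13\sqrt\delta$.

By Hoeffding's inequality and b), with probability at least $1-2Ne^{-2\delta M}=1-o(1)$, every user has

- at most $14\sqrt\delta M$ irregular items, and
- at least $(\rho-14\sqrt\delta)M\ge\rho M/2$ items with $p_{ui}\ge1-2\delta$.

Call this event $\mathcal E$. By b) and Lemma 3, regular pairs have $p_{ui}\ge1-2\delta$ or $p_{ui}\le3\delta$. Also $\rho M/2\ge\max\{T,\nu M\}$. On $\mathcal E$, the instance is therefore $\varepsilon$-decisive and has $\mathrm{OPT}\ge1-\varepsilon$.

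**The reward is small.** Given the instance, let $Y_{ui}$ be independent Bernoulli variables with means $F(z_{ui})$. Let $Y^0$ be a matrix of independent Bernoulli($\theta$) variables, independent of the instance.

**Lemma 4 (Pseudorandom ratings).** *Under LWE($\beta$), circuits of size $Q^{O(1)}$ distinguish $(w_1,\dots,w_M,Y)$ from $(w_1,\dots,w_M,Y^0)$ with advantage $o(1)$.*

Consider the following test on a binary matrix. Compute the $y_i$ from the $w_i$ and run the algorithm. Answer each recommendation with the corresponding matrix entry times an independent Bernoulli($p_f$) variable. At the end, output the entry at a uniformly random one of the $NT$ recommended pairs.

On input $Y$, this simulates the instance exactly, because $f_{ui}p_{ui}=p_fF(z_{ui})$. Each pair is chosen before its entry is read. The test therefore outputs $1$ with probability $\frac1{NT}\sum_{u,t}\mathbb EF(z_{u\,i(u,t)})$ on input $Y$, and with probability $\theta$ on input $Y^0$. By Lemma 4, these probabilities differ by $o(1)$.

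We have $p_{ui}\le e^{3\delta}F(z_{ui})$ unless $|z_{ui}|>z_0$. By Chebyshev's inequality, the expected number of these exceptional pairs is at most $\delta^4NM\le3\delta^4NT/\rho$. Averaging over the instance gives
$$\mathbb E[\mathrm{reward}]\le e^{3\delta}(\rho+5\delta)+3\delta^4/\rho+o(1)\le\rho+\varepsilon/2 .$$
Since $\mathbb P[\mathcal E]=1-o(1)$, some instance in $\mathcal E$ has reward at most $\rho+\varepsilon$. ∎

### 6.1 Proof of Lemma 3

We use two classical facts [20].

- *Jackson's theorem.* An $L$-Lipschitz function on $[-r,r]$ is uniformly within $O(Lr/J)$ of a polynomial of degree at most $J$.
- *Bernstein's growth bound.* A polynomial of degree at most $J$ that is bounded by $A$ on $[-r,r]$ is bounded by $A\,(3\max\{1,|z|/r\})^J$ at every complex $z$.

The function $\Phi=\sigma^{-1}\circ F$ is bounded by $\log(1/\delta)$ and is $(2\sqrt n/\delta^2)$-Lipschitz. Put $r=12z_0$ and $A=\log(1/\delta)+2\delta$. Apply Jackson's theorem to $\Phi+\delta$. This gives an even $J=O(\sqrt n)$ with $2^J\ge\max\{2A,1/\delta\}$, and a polynomial $V_0$ of degree at most $J$ with $\Phi\le V_0\le\Phi+2\delta$ on $[-r,r]$. Set
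$$V(z)=V_0(z)+\Big(\frac{z}{2z_0}\Big)^J .$$

On $[-r,r]$ we have $V\ge\Phi$. On $[-z_0,z_0]$ we also have $V\le\Phi+3\delta$. For $|z|>r$, the growth bound gives $|V_0(z)|\le A2^{-J}(z/2z_0)^J$. Hence $V(z)\ge6^J/2\ge A\ge\Phi(z)$ there.

Both inequalities of the lemma follow, because $\sigma$ is increasing and $\sigma(x+3\delta)\le e^{3\delta}\sigma(x)$. Finally, $|V_0|\le A3^J$ on the unit circle. By Cauchy's formula, the coefficients of $V$ are at most $A3^J+1$ in magnitude. ∎

### 6.2 Proof of Lemma 4

Replace the rows of $Y^0$ by those of $Y$, one at a time. To compare the two hybrids that differ in row $u$, suppose we are given samples $(a,b)$ that are either LWE samples with secret $s_u$ or uniform. For each item $i$ do the following.

1. Draw $\lambda_i$ uniformly from $[1-\delta/\sqrt n,\,1]$.
2. Read samples until $a\in[-\lambda_i/2,\lambda_i/2]^n$.
3. Set $w_i=a/\lambda_i$, and draw entry $(u,i)$ from Bernoulli($\psi(b)$).

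Given $\lambda_i$, the vector $w_i$ is uniform on $[-\frac12,\frac12]^n$. It is therefore independent of $\lambda_i$, of the secret, and of the noise of the accepted sample.

In the LWE case, $b=\lambda_i\sqrt n\,z_{ui}+\zeta\bmod1$. Given $s_u$ and all the $w_i$, the entries of the row are then independent with means $F(z_{ui})$, as in $Y$. In the uniform case, they are independent Bernoulli($\theta$) variables, as in $Y^0$. The other rows can be generated directly from the $w_i$, using secrets that we draw ourselves.

A sample is accepted with probability $\lambda_i^n\ge e^{-2\delta\sqrt n}$. If we stop after $\lceil ne^{2\delta\sqrt n}\rceil$ trials per item, the simulation fails with probability at most $Me^{-n}$. Working with $Q^{O(1)}$ bits of precision adds an error of at most $e^{-n}$.

The simulation and the distinguisher together have size $Q^{O(1)}e^{O(\sqrt n)}$. This is below $2^{n^\beta}$, by (8) and $\beta>1/2$. Summing over the $N$ rows, the advantage is at most $N\big(2^{-n^\beta}+4Me^{-n}\big)$, which is $o(1)$ by (8). ∎

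## 7 Proof of Proposition 1

We use the following observation here and in Section 8. If $\mathcal T$ and $\mathcal L$ index the $\ell$ largest entries of vectors $p$ and $\hat p$, respectively, then
$$\sum_{i\in\mathcal T}p_i-\sum_{i\in\mathcal L}p_i\le\sum_i|p_i-\hat p_i|.\tag{9}$$
This holds because $\sum_{\mathcal T\setminus\mathcal L}\hat p_i\le\sum_{\mathcal L\setminus\mathcal T}\hat p_i$.

Run the algorithm of Section 3 with a single matrix $H$, with $\Gamma=d$, and with $\epsilon\le\varepsilon/6$. Put $\hat p_{ui}=\sigma(z_{ui})$, and let each list contain the $\ell$ items with the largest $\hat p_{ui}$. Use the update
$$g=\frac{|U|}{M}\Big(R_{ui}-(R_{ui}+R^-_{ui})\,\hat p_{ui}\Big).$$
Then $|g|\le1$ and $\mathbb Eg^2\le p_f$. The link $\sigma$ is increasing and $\frac14$-Lipschitz, so the conditional expectation of $g\,(S_{ui}-z_{ui})$ is
$$\frac1M\sum_{i\in U}f_{ui}(p_{ui}-\hat p_{ui})(S_{ui}-z_{ui})\ \ge\ \frac{4\rho p_f}{M}\sum_{i\in U}(p_{ui}-\hat p_{ui})^2 .$$

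The matrix $S$ is $d$-bounded, so Lemma 1 bounds the expected sum of these terms by $2d\sqrt{mp_fD\log(eD)}$. For $C$ large, this is at most $4\rho p_fm(\epsilon\nu)^2$. By the Cauchy–Schwarz inequality, the average over the learning steps of $\mathbb E\sum_{i\in U}|p_{ui}-\hat p_{ui}|$ is at most $\epsilon\nu M\le\epsilon\ell$.

The items outside $U$ add at most $T_0\le2\epsilon\ell$ to the right side of (9). The lists therefore have expected mean value at least $\mathrm{OPT}-3\epsilon$. Exploitation loses at most $2\epsilon$, as in Section 5.1. The remaining $\epsilon$ covers computing the scores to inverse-polynomial accuracy. ∎

## 8 Proof of Proposition 2

We may assume $\delta\le\rho/4$, since the claim is otherwise trivial. Let $\mathcal H$ be the set of binary matrices $\mathbf 1\{\langle x'_u,y'_i\rangle>0\}$, where all coordinates of $x'_u,y'_i\in[-1,1]^d$ are multiples of $1/(2d)$. Then $|\mathcal H|\le(4d+1)^{dD}$.

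Explore uniformly for $T_0=\lceil\delta T\rceil\le2\delta T$ steps. Choose $\hat h\in\mathcal H$ to maximize the average of $h_{ui}(R_{ui}-\rho p_f/2)$ over the explored pairs. For each user, form a list of $\ell$ items with the largest $\hat h_{ui}$, and exploit it as in Section 3.

Put $\mu_{ui}=f_{ui}p_{ui}-\rho p_f/2$. For fixed $h$, the average above has mean
$$\Psi(h)=\frac1{NM}\sum_{u,i}h_{ui}\mu_{ui}.$$
Its terms are bounded by $1$ and have second moment at most $2p_f$. Sampling each user's items without replacement does not increase the moment generating function [21, Theorem 4], so Bernstein's inequality applies. For $c$ large, a union bound shows that with probability at least $1-\delta$, all $|\mathcal H|$ averages are within $\delta p_f$ of their means. Assume this event.

Let $h^*\in\mathcal H$ be obtained by rounding the true vectors. Rounding changes each $S_{ui}$ by at most $1/2$. Call a pair decisive if $\min\{p_{ui},1-p_{ui}\}\le\delta$. Such a pair has $|S_{ui}|\ge\log3>1/2$, and hence $|h^*_{ui}-p_{ui}|\le\delta$. It also has $\mu_{ui}\ge\rho p_f/4$ if $h^*_{ui}=1$, and $\mu_{ui}\le-\rho p_f/4$ if $h^*_{ui}=0$.

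Let $\chi$ be the fraction of all pairs that are decisive and have $\hat h_{ui}\ne h^*_{ui}$. Then
$$2\delta p_f\ \ge\ \Psi(h^*)-\Psi(\hat h)\ \ge\ \chi\rho p_f/4-\delta p_f,$$
so $\chi\le12\delta/\rho$. The mean of $|p_{ui}-\hat h_{ui}|$ over all pairs is therefore at most $\chi+2\delta\le14\delta/\rho$.

By (9), the lists have mean value at least $\mathrm{OPT}-14\delta/(\rho\nu)$. Exploration loses at most $2\delta$, and the failure event at most $\delta$. The total loss is at most $17\delta/(\rho\nu)$. ∎
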